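# A Short Proof of Consistency for Model-free Multiclass Probability Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Class probabilities can be recovered from hard classifiers by varying the class weights until all the decisions meet. Wu, Zhang and Liu (2010) built such an estimator from truncated large-margin losses. They argued for its consistency by contradiction, using a Fisher consistency theorem whose proof they referred to earlier work. In this paper, we derive both theorems from two elementary inequalities, for the same losses and truncation locations, and obtain an explicit error bound. The original consistency statement leaves two premises implicit: the class probabilities are positive, and the fitted classifiers asymptotically minimize the conditional risk. We show by example that it is false if either is dropped, and we verify the second premise in two learning settings.

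**Key Words and Phrases:** border weight, excess risk, Fisher consistency, probability estimation, truncated loss.

## 1 Introduction

Many classification problems call for class probabilities as well as predicted labels. Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ with $X\in\mathcal S\subset\mathbb R^d$ and $Y\in\{1,\dots,K\}$. The quantity to be estimated is the vector $p(x)$ with entries $p_k(x)=P(Y=k\mid X=x)$.

One way to avoid a parametric model is to train many weighted classifiers and record where their decisions change. For $K=2$, this was developed by Langford and Zadrozny (2005) and by Wang, Shen and Liu (2008). Wu, Zhang and Liu (2010), henceforth WZL, extended it to general $K$ by searching for the *border weight*, at which all classes tie. Their main result, Theorem 2, asserts that the resulting estimator is consistent. It rests on their Theorem 1 on weighted Fisher consistency, for whose proof they refer to Wu and Liu (2007). The later consistency results of Xu and Wang (2012) and Zeng and Zhang (2022) concern different estimators, based on quantile regression and on binary subproblems.

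In this paper, we prove both theorems in two steps. A rescaling of the conditional risk shows that nearly optimal scores select a nearly optimal class. Then, wherever all $K$ labels occur at adjacent weights, the weighted probabilities must be nearly equal, and this bounds the estimation error directly. Neither inequality uses an outside result. Sperner's lemma is used only to show that such adjacent weights exist, which WZL assert without further argument. For the exact Bayes labels considered in their proof, a sorting argument replaces it.

The printed statement of Theorem 2 needs a qualification. Besides the conditions on the loss, it asks only that the tuning parameter and the grid size tend to zero, and read literally it is false (Section 4). Its proof uses the border weight, which is defined when $\min_kp_k(x)>0$, and begins by treating the fits as minimizers of the conditional risk. We state these two premises explicitly, requiring only approximate minimization. We then prove the second one separately for local averaging, which is the justification WZL sketch, and in a weaker form for the Gaussian kernel.

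Several ingredients are borrowed. The reduction to the gap between the two largest scores, the test vectors with one class in the lead, and the case split in the necessity argument follow Wu and Liu (2007). Bounding classification regret by excess surrogate risk is the approach of Zhang (2004) and Bartlett, Jordan and McAuliffe (2006). For the hinge loss truncated at zero, Awasthi et al. (2022) give a linear bound of this kind. Locating a balance point by a completely labelled cell is familiar from Scarf (1967).

Section 2 treats Fisher consistency, and Section 3 treats the probability estimator. Section 4 gives the two counterexamples, and Section 5 concludes. The proofs are in the appendix.

## 2 Weighted Classification and Fisher Consistency

Let $\ell$ be a non-increasing loss with $\ell'(0)<0$. As usual, $\ell$ is bounded below, since otherwise the risks considered here have infimum $-\infty$. Its truncation at $s\le0$ is $\ell_{T_s}=\min\{\ell,\ell(s)\}$. The margin of class $k$ for a score vector $z\in\mathbb R^K$ is
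$$m_k(z)=z_k-\max_{j\ne k}z_j.$$
Let $A_K$ be the simplex of nonnegative weight vectors summing to one. For $\pi\in A_K$, the classifier $\hat f^\pi$ is obtained from
$$\min_f\ \frac1n\sum_{i=1}^n\pi_{y_i}\ell_{T_s}\big(m_{y_i}(f(x_i))\big)+\lambda\sum_{k=1}^KJ(f_k)\quad\text{subject to}\quad\sum_{k=1}^Kf_k=0,\tag{1}$$
where $J$ is a penalty and $\lambda>0$.

Put $a=\ell(0)-\ell(\infty)>0$ and $b=\ell(s)-\ell(0)\ge0$. The truncation condition of WZL is
$$\sup_{u\ge-s}\frac{\ell(0)-\ell(u)}{\ell(s)-\ell(0)}\ge K-1,\qquad\text{that is,}\qquad a\ge(K-1)b,\tag{2}$$
where the supremum is infinite if $b=0$.

We center the loss by setting $L=\ell_{T_s}-\ell(0)$, and define
$$C(q,z)=\sum_{k=1}^Kq_kL(m_k(z)),\qquad C^*(q)=\inf_zC(q,z),\qquad q\in[0,1]^K.$$
Write $\pi p$ for the vector with entries $\pi_kp_k$. Up to an additive constant, $C(\pi p(x),z)$ is the weighted conditional risk at $x$. Margins are unchanged by a common shift of the scores, so the sum-to-zero constraint does not affect $C^*$.

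**Proposition 1.** *Assume (2). For every $q\in[0,1]^K$, $z\in\mathbb R^K$ and $j\in\operatorname{argmax}_kz_k$,*
$$\frac{a}{K-1}\Big(\max_kq_k-q_j\Big)^2\le C(q,z)-C^*(q).$$

The loss $\ell_{T_s}$ is *weighted Fisher-consistent* if, for all $\pi$ and $p$, every minimizer $z$ of $C(\pi p,\cdot)$ satisfies $\operatorname{argmax}_kz_k\subset\operatorname{argmax}_k\pi_kp_k$. The two sets are then equal whenever the weighted Bayes class is unique. The following is Theorem 1 of WZL.

**Theorem 1.** *Let $K>2$. Condition (2) implies that $\ell_{T_s}$ is weighted Fisher-consistent. For convex $\ell$, the converse also holds.*

**Remark 1.** The assumption $\ell'(0)<0$ is used only to ensure $a>0$, so non-differentiable losses need no separate treatment. Proposition 1 also applies when the infimum $C^*(q)$ is not attained.

## 3 Methodology

### 3.1 The Direct Scheme

We recall the estimator to which Theorem 2 of WZL refers. Let $1/d_\pi$ be an integer, and let $G$ be the set of points of $A_K$ whose coordinates are multiples of $d_\pi$. A *cell* is a set of $K$ points of $G$, any two of which differ by at most $d_\pi$ in each coordinate. For $K=3$, the cells are the small equilateral triangles of the grid. For every $K$, they include the simplices of the standard triangulation of $A_K$ with vertex set $G$ (Freudenthal, 1942).

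At a fixed $x$, the scheme has three steps.

1. Label each $\pi\in G$ by a class $j(\pi)\in\operatorname{argmax}_k\hat f^\pi_k(x)$, breaking ties arbitrarily.
2. Call a cell *complete* if it carries all $K$ labels. Let $\hat\pi$ be the center of a complete cell, or any average of such centers.
3. Set $\hat p_k(x)=\hat\pi_k^{-1}\big/\sum_j\hat\pi_j^{-1}$.

Our bound holds for every choice in Step 2. It therefore also covers a search restricted to cells of a particular shape, whenever that search succeeds.

For $x$ with $\min_kp_k(x)>0$, put $\tau=\big(\sum_k1/p_k(x)\big)^{-1}$.

**Proposition 2.** *Let $\min_kp_k(x)>0$, and suppose that*
$$\max_k\pi_kp_k(x)-\pi_{j(\pi)}p_{j(\pi)}(x)\le\eta\qquad\text{for all }\pi\in G.$$
*If $\delta=\eta+d_\pi<\tau$, then a complete cell exists, $\hat p(x)$ is well defined, and*
$$\sum_{k=1}^K|\hat p_k(x)-p_k(x)|\le\frac{\delta}{\tau-\delta}.\tag{3}$$

**Remark 2.** For exact Bayes labels, with ties going to the largest index, a complete cell can be written down. Sort the pairs $(m,k)$, $m=1,2,\dots$, by increasing $mp_k(x)$ and then by $k$. Among the first $1/d_\pi-1$ pairs, let $v_k$ be the number with second entry $k$. With $e_k$ the $k$th unit vector, the point $d_\pi(v+e_k)$ has label $k$, because $(v_k+1,k)$ comes after every selected pair. This is Jefferson's apportionment rule (see Balinski and Young, 1982), and it gives the cell shape used in the proof of WZL.

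### 3.2 Theoretical Properties

Denote the largest conditional excess risk of the fits at $x$ by
$$\varepsilon_n(x)=\max_{\pi\in G}\Big\{C\big(\pi p(x),\hat f^\pi(x)\big)-C^*\big(\pi p(x)\big)\Big\}.$$
The proof of WZL discards the penalty and replaces local sample averages by conditional expectations. It thus works with fits for which $\varepsilon_n(x)=0$.

**Theorem 2.** *Assume (2), and let $\min_kp_k(x)>0$. Whenever*
$$\delta=d_\pi+\sqrt{(K-1)\varepsilon_n(x)/a}$$
*is less than $\tau$, the estimator is well defined and satisfies (3). In particular, if $d_\pi\to0$ and $\varepsilon_n(x)\to0$, at any rates, then*
$$\hat p_k(x)\to p_k(x),\qquad k=1,\dots,K.$$
*The convergence is almost sure if that of $\varepsilon_n(x)$ is, and likewise for convergence in probability.*

The next result supplies the sampling step that WZL treat informally. It is not used in the proofs above. Since (1) need not attain its infimum, we allow $\hat f^\pi$ to be any measurable choice whose objective is within $\lambda/n$ of the infimum.

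**Proposition 3.** *Assume (2), and let $\lambda\to0$.*

*(a) Local learning. Let the $f_k$ range over functions constant on the cubes of a lattice of side $r$, where $r\to0$ and $nr^d\to\infty$, and let $J(f_k)=\int f_k^2$. Suppose that the cube $B$ containing $x$ satisfies*
$$\liminf_n r^{-d}P(X\in B)>0,\qquad P(Y=k\mid X\in B)\to p_k(x)\ \text{ for all }k.\tag{4}$$
*Then $\varepsilon_n(x)\to0$ in probability, for every sequence of grids.*

*(b) Kernel learning. Let $\mathcal S$ be compact and $\ell$ continuous. Let $f_k$ be a constant plus a member $h_k$ of the reproducing kernel Hilbert space of a fixed Gaussian kernel, with $J(f_k)=\|h_k\|^2$. If $n\lambda^{d/2}\to\infty$, there is a sequence $\kappa_n\to0$, not depending on the grid, such that*
$$E\,\varepsilon_n(X)\le|G|\,\kappa_n,$$
*where $X$ is independent of the sample.*

Condition (4) holds if $p$ is continuous at $x$ and $X$ has a density bounded away from zero near $x$. By the Lebesgue differentiation theorem, it also holds at $P_X$-almost every $x$ whenever $X$ has a density. In setting (a), we therefore obtain pointwise consistency for every loss satisfying (2), with $\lambda\to0$ and $d_\pi\to0$ at arbitrary rates.

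In setting (b), suppose that $\min_kp_k(X)>0$ almost surely. Then (3) gives $\hat p(X)-p(X)\to0$ in probability, provided that $d_\pi\to0$ slowly enough that $|G|\kappa_n\to0$.

## 4 Examples

The following examples show that neither implicit premise can be omitted. Both use $K=3$ and the hinge loss truncated at $s=-1/2$, which satisfies (2).

**Example 1 (a zero probability).** Let $p(x)=(1/3,2/3,0)$, and let the fits minimize the conditional risk exactly. By Theorem 1, label 3 can occur only at $\pi=(0,0,1)$. The only cell containing this point has other vertices $(d_\pi,0,1-d_\pi)$ and $(0,d_\pi,1-d_\pi)$. Hence $\hat p_1(x)=\hat p_2(x)$ whenever the estimator is defined, and consistency fails.

**Example 2 (too little regularization).** Let $X$ be uniform on $[0,1]$ and $p\equiv(1/3,1/3,1/3)$. Solve (1) over absolutely continuous functions, with $J(f_k)=\int_0^1(f_k')^2$, $\lambda=n^{-7}$ and $d_\pi=1/n$. Minimizers are linear between consecutive observations. They exist because the problem reduces to finitely many convex quadratic programs that are bounded below.

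With probability tending to one, all gaps between observations exceed $n^{-3}$. The linear interpolant of the values $e_{y_i}-(1/3,1/3,1/3)$ then has zero loss and objective at most $2n^4\lambda=2n^{-3}$. An observation with positive weight and nonpositive margin would contribute at least $n^{-2}$. For $n\ge3$, every minimizer therefore gives a positive margin to every observation of positive weight.

With probability tending to $1/9$, both neighbors of $x=1/2$ belong to class 1. Every grid point with $\pi_1>0$ then has label 1, so every complete cell has a vertex with $\pi_1=0$. Thus $\hat\pi_1\le1/n$ whenever $\hat\pi$ exists. Consistency would require $\hat\pi_1\to1/3$, so it fails although $\lambda\to0$ and $d_\pi\to0$.

## 5 Conclusion

The Fisher consistency of truncated losses and the consistency of the direct scheme follow from Propositions 1 and 2. Together they bound the error at $x$ by a quantity of order $d_\pi+\sqrt{\varepsilon_n(x)}$, allowing for ties, approximate minimization and several complete cells. For the Gaussian kernel, we have proved convergence only at a random input and for slowly refined grids. We do not know whether these two restrictions can be removed.

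## Appendix

**Proof of Proposition 1.** Put $Q=\sum_kq_k$, $q_*=\max_kq_k$ and $\Delta=q_*-q_j$, and define
$$g(t,u)=tL(u)+(Q-t)L(-u),\qquad u\ge0.$$
Let $u=m_j(z)\ge0$. Every other margin is at most $-u$, so
$$C(q,z)\ge g(q_j,u).\tag{5}$$
For any $v\ge0$, the scores that put a class of weight $q_*$ ahead by $v$, with all other classes tied, have risk $g(q_*,v)$. Hence $g(q_*,v)\ge C^*(q)$.

We may assume $\Delta>0$. Since $L(-u)\ge0$ and $q_j\le q_*$,
$$C(q,z)\ge g(q_j,u)\ge\frac{q_j}{q_*}\,g(q_*,u)\ge\frac{q_j}{q_*}\,C^*(q).$$
Next let $v\to\infty$, and use $Q-q_*\le(K-1)q_*-\Delta$ and $b\le a/(K-1)$:
$$-C^*(q)\ge q_*a-(Q-q_*)b\ge\frac{a\Delta}{K-1}.$$
As $q_*\le1$, the last two displays give
$$C(q,z)-C^*(q)\ge\frac{\Delta}{q_*}\,\big(-C^*(q)\big)\ge\frac{a\Delta^2}{K-1}.\qquad\square$$

**Proof of Theorem 1.** Sufficiency is Proposition 1 with right-hand side zero.

For necessity, let $\ell$ be convex and $a<(K-1)b$, so that $\rho=\max(1,a/b)<K-1$. We have $-L(u)\le\rho L(-u)$ for all $u\ge0$. This follows from convexity when $u\le-s$, and from $-L(u)\le a$ and $L(-u)=b$ otherwise.

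Take equal weights, $p_1=1/(1+\rho)>1/K$, and the other $p_k$ equal. Then $q=\pi p$ satisfies $(1+\rho)q_j\le Q$ for all $j$. Inequality (5), which does not use (2), gives
$$C(q,z)\ge\{Q-(1+\rho)q_j\}L(-u)\ge0=C(q,0).$$
So $z=0$ is a minimizer, although class 1 is the only Bayes class. $\square$

**Proof of Proposition 2.** We suppress $x$. For every $\pi\in A_K$, the number $\tau=\sum_k(\tau/p_k)\pi_kp_k$ is a weighted average of the $\pi_kp_k$. Hence
$$\max_k\pi_kp_k\ge\tau.\tag{6}$$
Since $\eta<\tau$, a grid point $\pi$ can have label $k$ only if $\pi_k>0$. Sperner's lemma (Sperner, 1928) states that, under this condition on the vertex labels, a triangulation of $A_K$ has a simplex carrying all $K$ labels. Thus a complete cell exists.

Let $\pi'$ be the center of a complete cell, and let $\pi$ be its vertex with label $k$. For $j\ne k$,
$$\pi'_jp_j-\pi'_kp_k\le\pi_jp_j-\pi_kp_k+d_\pi(p_j+p_k)\le\delta.$$
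These inequalities are linear in $\pi'$, so they also hold for $\hat\pi$. The numbers $t_k=\hat\pi_kp_k$ are therefore within $\delta$ of one another, and by (6) they are all at least $\tau-\delta>0$.

Since $\hat p_k$ is proportional to $p_k/t_k$, we have $p_k=\hat p_kt_k/\bar t$, where $\bar t=\sum_j\hat p_jt_j$. Consequently
$$\sum_k|p_k-\hat p_k|=\sum_k\hat p_k\frac{|t_k-\bar t|}{\bar t}\le\frac{\delta}{\tau-\delta}.\qquad\square$$

**Proof of Theorem 2.** By Proposition 1, we may take $\eta=\sqrt{(K-1)\varepsilon_n(x)/a}$ in Proposition 2. $\square$

**Proof of Proposition 3.** We use standard partition arguments; compare Devroye, Györfi and Lugosi (1996) and Steinwart (2002). By (2), $|L|\le a$, and so
$$|C(q,z)-C(q',z)|\le a\|q-q'\|_1.\tag{7}$$
Fix $\gamma>0$. Choosing near-minimizers at the points of a fine net of $[0,1]^K$, we obtain from (7) a finite set $Z$ of sum-to-zero vectors such that
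$$\min_{z\in Z}C(q,z)\le C^*(q)+\gamma\qquad\text{for all }q.\tag{8}$$

(a) Let $N$ be the number of observations in $B$, and let $\tilde p$ be their class frequencies. By (4) and Chebyshev's inequality,
$$N\to\infty,\qquad\tilde p\to p(x),\qquad\lambda':=\lambda nr^d/N\to0$$
in probability. Problem (1) separates over the cubes, so $\hat f^\pi(x)$ minimizes $C(\pi\tilde p,z)+\lambda'\|z\|_2^2$ over sum-to-zero $z$, to within $\lambda/N$. Comparing it with the members of $Z$ and using (7) and (8), we get
$$\varepsilon_n(x)\le\gamma+2a\|\tilde p-p(x)\|_1+\lambda'\max_{z\in Z}\|z\|_2^2+\lambda/N.$$
The last three terms tend to zero in probability, and $\gamma$ is arbitrary.

(b) Write $R_\pi(f)=E\,\pi_YL(m_Y(f(X)))$, let $\hat R_\pi$ be its sample version, and put $R^*_\pi=E\,C^*(\pi p(X))$. Comparison with $f=0$ shows that every fit belongs to
$$\mathcal F_n=\Big\{f:\sum_kJ(f_k)\le a/\lambda+1\Big\}.$$
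For the kernel $\exp(-\|x-x'\|^2/\sigma^2)$, the reproducing property gives $|h(x)-h(x')|\le\sqrt2\,\|h\|\,\|x-x'\|/\sigma$. The members of $\mathcal F_n$ thus have Lipschitz constants $O(\lambda^{-1/2})$.

Choose $r$ with $r/\sqrt\lambda\to0$ and $nr^d\to\infty$, and partition $\mathcal S$ by $O(r^{-d})$ cubes $B$ of side $r$. The function $L$ is bounded, monotone and continuous, hence uniformly continuous. Replacing $f\in\mathcal F_n$ on each cube by one of its values there changes the loss by $o(1)$, uniformly. With $P_n$ the empirical distribution, it follows that for all $\pi$ and all $f\in\mathcal F_n$,
$$|\hat R_\pi(f)-R_\pi(f)|\le U_n:=o(1)+a\sum_{B,k}\big|(P_n-P)(B\times\{k\})\big|.$$
By the Cauchy–Schwarz inequality, the sum has expectation $O((nr^d)^{-1/2})$. Hence $EU_n\to0$.

For each $\pi$, (8) gives a measurable $Z$-valued $f$ with $R_\pi(f)\le R^*_\pi+\gamma$. The Gaussian space is uniformly dense in the continuous functions on $\mathcal S$ (Steinwart, 2001), and so is dense in $L_1(P_X)$. Approximating $f$ and subtracting the mean of the coordinates, we obtain by bounded convergence an admissible function with risk at most $R^*_\pi+2\gamma$.

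By (7) and the compactness of $A_K$, finitely many such functions achieve risk at most $R^*_\pi+3\gamma$ for all $\pi$. Let $M_\gamma$ be the largest value of $\sum_kJ(f_k)$ among them. They belong to $\mathcal F_n$ for large $n$, and then
$$R_\pi(\hat f^\pi)-R^*_\pi\le3\gamma+2U_n+\lambda(M_\gamma+1)\qquad\text{for all }\pi.$$
Since $\gamma$ is arbitrary, the expectation of the left side is bounded, uniformly in $\pi$, by a sequence $\kappa_n\to0$. Bounding the maximum in $\varepsilon_n(X)$ by the sum over $G$ completes the proof. $\square$
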